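# Convex Kernel Quadrature: Sharp Effective-Dimension and Pinsker Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

How many weighted points are needed to summarize a distribution? For kernel quadrature with nonnegative weights summing to one, we determine the worst-case answer to within one point, for every spectrum $\sigma$ and every accuracy. Squared maximum mean discrepancy $\lambda$ is always achievable with $\lceil d_\sigma(\lambda)\rceil+1$ points, where $d_\sigma(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)$, and some instance requires $\lceil d_\sigma(\lambda)\rceil$. For unbiased random rules, the same law holds with $d_\sigma(\lambda)$ replaced by Pinsker's linear minimax risk divided by the noise variance $\lambda$. These laws give exact asymptotic constants for polynomial spectra, which signed weights and adaptive algorithms cannot improve. Both upper bounds come from a continuation argument that converts a negative sum of principal minors into a sparse nonnegative vector. The argument also gives the exact minimax variance of sampling a finite population with control variates.

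## 1 Introduction

Kernel quadrature replaces a probability measure by a few weighted points, while approximately preserving the integrals of functions in a reproducing kernel Hilbert space (RKHS). The rule is *convex* if its weights are nonnegative and sum to one. The summary is then a distribution, so it can be sampled from or used as a weighted training set. The sharpest spectral guarantees instead use interpolation weights, which may be negative. We ask what convexity costs, and how many points are needed at all.

We answer both questions in the worst case over kernels and measures with a given bound on the spectrum. For deterministic rules, the answer is the effective dimension of ridge regression. For random rules, judged on one integrand at a time, it is the trace of Pinsker's optimal filter. In each case the upper and lower bounds differ by one point. The lower bounds remain true when the weights may be negative.

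These are statements about the number of nodes. A particular kernel may need fewer nodes than the worst one with its spectrum, and we make no running-time claim.

**Earlier bounds and what is added.** Bach (2017) related the node count to the effective dimension, with signed weights and a logarithmic factor. Belhadji et al. (2020) obtained exact expected errors for volume sampling, again with signed weights. Hayakawa et al. (2022) constructed convex rules whose error is controlled by the full eigenvalue tail, leaving a gap to volume sampling. Hayakawa (2026) studied positive weights on random nodes. Neumayer et al. (2026) gained the missing factor $1/n$ with positive weights and $O(n)$ nodes.

Table 1 compares these results. They leave the leading constant undetermined for polynomial spectra. For $\sigma_j=e^{-cj^\beta}$ with $0<\beta<1$, the type of decay associated with multivariate Gaussian kernels, the gap is unbounded. There the eigenvalue tail exceeds $\sigma_n$ by a factor of order $n^{1-\beta}$, and oversampling by a fixed factor loses more than any power of $n$. We show that the minimax squared error is $(1+o(1))\sigma_n$.

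*Table 1. Squared worst-case errors. Here $d=d_\sigma(\lambda)$, and $e_n$ is the elementary symmetric polynomial of degree $n$.*

| Result | Weights | Nodes | Squared error |
|---|---|---|---|
| Bach (2017) | signed | $O(d\log d)$ | $O(\lambda)$ |
| Belhadji et al. (2020) | signed | $n$ | $O(\sigma_n)$ under regular decay |
| Hayakawa et al. (2022) | convex | $n$ | $\le4\sum_{j\ge n}\sigma_j$ |
| Neumayer et al. (2026) | positive | $O(n)$ | $O(n^{-1}\sum_{j>n}\sigma_j)$ |
| Theorem 1, any budget | convex | $n$ | infimum $\le e_n(\sigma)/e_{n-1}(\sigma)$ |
| Theorem 1, upper bound | convex | $\lceil d\rceil+1$ | $\le\lambda$ |
| Theorem 1, lower bound | signed, sum one | fewer than $d$ | $>\lambda$ on some instance |

For randomized integration, optimal orders are known in standard smoothness classes; see Krieg (2019) and Bandoni et al. (2026). To our knowledge, the exact connection with Pinsker's risk is new even for signed weights.

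**A continuation viewpoint.** A rule has small error when a certain quadratic form is negative at its weight vector. Volume sampling shows that some small principal minor of this form is negative, but gives no control over the signs of the resulting vector. We start at a positive vector and deform the vector and the form together, preserving a spectral inequality. The first coordinate to reach zero can be deleted without harming that inequality. Hence no weight ever needs to become negative.

**Relation to subset selection and sparse approximation.** Ratios of elementary symmetric polynomials are standard in volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012). Averaging over one deleted index is standard in subset selection (Avron and Boutsidis, 2013). Blekherman et al. (2022) use sums of principal minors to constrain matrices whose small principal submatrices are positive semidefinite. Our matrix theorem is a counterpart for nonnegative vectors, and our hard instances have the diagonal-minus-rank-one structure of their extremal matrices. The finite form of our bound contains both Carathéodory's theorem and the Maurey–Jones–Barron lemma (Pisier, 1981; Barron, 1993).

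## 2 Problem and sharp node-count laws

Fix a nonzero sequence $\sigma_1\ge\sigma_2\ge\cdots\ge0$ tending to zero. A *$\sigma$-instance* consists of a probability space $(\mathcal X,\mu)$ and a separable RKHS $\mathcal H$ of measurable real functions on $\mathcal X$. We require that the natural map $J:\mathcal H\to L^2(\mu)$ be compact, and that the $j$th largest eigenvalue of the kernel operator $JJ^*$ be at most $\sigma_j$.

Write $\mu h=\int h\,d\mu$. An $n$-point rule is a functional $Qh=\sum_iw_ih(x_i)$ with at most $n$ terms. A random rule is *unbiased* if $\mathbb E\,Qh=\mu h$ for all $h\in L^2(\mu)$. The two error criteria are
$$
\operatorname{err}^{\rm det}(Q)=\sup_{\|h\|_{\mathcal H}\le1}(Qh-\mu h)^2,
\qquad
\operatorname{err}^{\rm ran}(Q)=\sup_{\|h\|_{\mathcal H}\le1}\mathbb E(Qh-\mu h)^2 .
$$
The first is the squared maximum mean discrepancy.

Let $n^{\rm det}_\sigma(\lambda)$ be the least $n$ for which every $\sigma$-instance has a convex $n$-point rule with $\operatorname{err}^{\rm det}\le\lambda$. Define $n^{\rm ran}_\sigma(\lambda)$ in the same way, using unbiased random convex rules and $\operatorname{err}^{\rm ran}$.

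For a nonnegative summable sequence $\tau$, put
$$
d_\tau(\lambda)=\sum_j\frac{\tau_j}{\tau_j+\lambda},\qquad
e_n(\tau)=\sum_{|S|=n}\prod_{j\in S}\tau_j,\qquad
f_n(\tau)=\frac{e_n(\tau)}{e_{n-1}(\tau)},
$$
with $e_0=1$ and $0/0=0$.

**Theorem 1 (Effective-dimension law).** *If $\sigma$ is summable, then for every $\lambda>0$,*
$$
\lceil d_\sigma(\lambda)\rceil\le n^{\rm det}_\sigma(\lambda)\le\lceil d_\sigma(\lambda)\rceil+1 .
$$
*The lower bound also holds for real weights summing to one. Moreover, for every $\sigma$-instance, $n\ge1$ and $\delta>0$, some unbiased random convex $n$-point rule satisfies*
$$
\mathbb E\operatorname{err}^{\rm det}(Q)\le f_n(\sigma)+\delta .
$$

The randomized law uses the *Pinsker dimension*
$$
p_\sigma(\lambda)=\sup\Big\{\sum_j\frac{\rho_j\sigma_j}{\rho_j\sigma_j+\lambda}:\ \rho_j\ge0,\ \sum_j\rho_j\le1\Big\}.
$$
The quantity $\lambda p_\sigma(\lambda)$ is the linear minimax risk for estimating a point of the ellipsoid $\sum_j\theta_j^2/\sigma_j\le1$ in Gaussian white noise of variance $\lambda$ (Pinsker, 1980). Our proofs do not use this interpretation.

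**Theorem 2 (Pinsker law).** *For every $\sigma$, summable or not, and every $\lambda>0$,*
$$
\lceil p_\sigma(\lambda)\rceil\le n^{\rm ran}_\sigma(\lambda)\le\lceil p_\sigma(\lambda)\rceil+1 .
$$
*The lower bound also holds for biased random rules with real weights summing to one.*

Both endpoints occur in both theorems. For $\sigma=(1,0,0,\ldots)$, both ceilings equal one. A single random node suffices when $\lambda\ge1$. When $\lambda<1$, the linear kernel on the uniform distribution over $\{-1,1\}$ requires two nodes.

### 2.1 Asymptotic landscape

Let $E_n^{\rm det}(\sigma)$ be the supremum over $\sigma$-instances of the infimum of $\operatorname{err}^{\rm det}$ over convex $n$-point rules. Define $E_n^{\rm ran}(\sigma)$ likewise for unbiased random convex rules.

**Corollary 3 (Exact constants).** *As $n\to\infty$:*

1. *If $\sigma_j=j^{-\alpha}$ with $\alpha>1$, then $E_n^{\rm det}\sim\big(\frac{\pi}{\alpha\sin(\pi/\alpha)}\big)^{\alpha}n^{-\alpha}$.*
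2. *If $\sigma_j=e^{-cj^\beta}$ with $c>0$ and $0<\beta<1$, then $E_n^{\rm det}\sim\sigma_n$.*
3. *If $\sigma_j=j^{-\alpha}$ with $\alpha>0$, then $E_n^{\rm ran}\sim(\alpha+1)\big(\frac{\alpha}{\alpha+2}\big)^{\alpha}n^{-\alpha-1}$.*

*The same asymptotics hold if one allows all adaptive nonlinear algorithms using at most $n$ function values, deterministic in (1)–(2) and randomized in (3).*

Appendix B proves the corollary.

### 2.2 Structure of the proof

Section 3 proves a matrix theorem and turns it into unbiased convex rules on finite spaces. Section 4 passes to arbitrary measures through finite partitions, and derives both lower bounds from one family of examples. Section 5 treats control variates. The scalar facts stated next are proved in Appendix A.

### 2.3 Normalization and the scalar interface

Let $\nu$ be a probability vector on $[N]=\{1,\ldots,N\}$ with positive entries. Identify $h\in L^2(\nu)$ isometrically with the vector $(\sqrt{\nu_i}\,h(i))_i$. The constant function one becomes the unit vector $u=(\sqrt{\nu_i})_i$.

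Represent weights $w$ by $y_i=w_i/\sqrt{\nu_i}$. The integration error on $h$ is then $\langle y-u,h\rangle$, and the convex $n$-point rules form the compact set
$$
\mathcal Y_n=\{y\ge0:\ \langle u,y\rangle=1,\ |\operatorname{supp}y|\le n\}.
$$
For a symmetric matrix $A$ and any unit vector $v$, let $\tau(A,v)$ list the eigenvalues of the compression of $A$ to $v^\perp$, in decreasing order.

**Lemma 4 (The spectral ratio).** *On finite nonnegative sequences, $f_n$ is continuous, symmetric, and unchanged by appending zeros. In addition:*

*(a) Both $f_n(\tau)$ and $\sum_j\tau_j-f_n(\tau)$ are nondecreasing in every coordinate.*

*(b) If $d_\tau(\lambda)\le n-1$, then $f_n(\tau)\le(1-1/n)\lambda$.*

*(c) If $\tau_1\ge\cdots\ge\tau_{N-1}$ and $0\le k<n<N$, then*
$$
f_n(\tau)\le\frac{N-n}{(n-k)(N-k-1)}\sum_{j>k}\tau_j .
$$

The next lemma is Pinsker's calculation.

**Lemma 5 (Pinsker weights).** *For $0<\kappa<\sigma_1$, set*
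$$
b_j=\big(1-\sqrt{\kappa/\sigma_j}\big)_+,\qquad
\lambda=\frac{\kappa}{\sum_jb_j(1-b_j)},\qquad
\rho_j=\frac{\lambda}{\kappa}\,b_j(1-b_j),
$$
*with $b_j=0$ when $\sigma_j=0$. Then $p_\sigma(\lambda)=\sum_jb_j$, and $\rho$ attains the supremum. Every $\lambda>0$ arises in this way.*

## 3 The continuation argument behind the upper bounds

Let $A$ be a symmetric $N\times N$ matrix and $u$ a unit vector. Call $(A,u)$ an *$n$-negative pair* if $A$ is positive semidefinite on $u^\perp$ and
$$
u^\top Au+f_n(\tau(A,u))<0. \tag{1}
$$
This definition places no condition on the signs of $u$.

**Theorem 6 (Sparse nonnegative vectors).** *If $(A,u)$ is $n$-negative and $u\ge0$, then $x^\top Ax<0$ for some $x\ge0$ with at most $n$ nonzero entries.*

We use induction on $N$. If $N\le n$, take $x=u$.

Now let $N>n$. Replace $A$ by $A+\varepsilon I$ for a small $\varepsilon>0$. This preserves (1), and the conclusion for the new matrix implies it for the old one. Thus we may assume that all $N-1$ entries of $\tau(A,u)$ are positive.

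The form $A$ is positive on $u^\perp$ and negative at $u$. It therefore has exactly one negative eigenvalue $\alpha$. The corresponding unit eigenvector $\varphi$ does not lie in $u^\perp$, so we may orient it to have $\langle u,\varphi\rangle>0$.

### 3.1 First path: rotation to the negative eigenvector

Write $u$ as a positive multiple of $\varphi+v$ with $v\perp\varphi$. Put
$$
u_\theta=\frac{\varphi+\theta v}{\|\varphi+\theta v\|},\qquad 0\le\theta\le1 .
$$
The map $z\mapsto z-\theta\langle v,z\rangle\varphi$ is a linear bijection from $\varphi^\perp$ onto $u_\theta^\perp$. The Rayleigh quotient of the image of $z$ is
$$
\frac{z^\top Az+\alpha\theta^2\langle v,z\rangle^2}{\|z\|^2+\theta^2\langle v,z\rangle^2}.
$$
This is positive at $\theta=1$. Decreasing $\theta$ cannot decrease the numerator or increase the denominator. By the Courant–Fischer theorem, $\tau(A,u_\theta)\ge\tau(A,u)$ coordinatewise.

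With $\tau=\tau(A,u_\theta)$, the trace decomposition gives
$$
u_\theta^\top Au_\theta+f_n(\tau)=\operatorname{tr}A-\Big(\sum_j\tau_j-f_n(\tau)\Big).
$$
By Lemma 4(a), this is at most its value at $\theta=1$. Hence every $(A,u_\theta)$ is $n$-negative. The path ends at $(A,\varphi)$, and $\tau(A,\varphi)$ has positive entries.

### 3.2 Second path: shrinking one coordinate

For a symmetric matrix $B$, let $e_n(B)$ be the sum of its principal $n\times n$ minors. It equals $e_n$ of the eigenvalues of $B$. With $\tau=\tau(A,\varphi)$, we have $e_{n-1}(\tau)>0$ and
$$
e_n(A)=e_n(\tau)+\alpha e_{n-1}(\tau)=e_{n-1}(\tau)\big(f_n(\tau)+\alpha\big)<0 .
$$
Let $A_{-i}$ be $A$ with row and column $i$ deleted. Counting minors gives
$$
\sum_ie_n(A_{-i})=(N-n)\,e_n(A)<0,
$$
so we can fix $i$ with $e_n(A_{-i})<0$.

Let $D_t$ be the identity matrix with its $i$th diagonal entry replaced by $t$, and set $A_t=D_tAD_t$. Principal minors containing $i$ are multiplied by $t^2$. Therefore
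$$
e_n(A_t)=t^2e_n(A)+(1-t^2)e_n(A_{-i})<0\qquad(0\le t\le1). \tag{2}
$$

By (2), $A_t$ has a negative eigenvalue. It cannot have two. Indeed, if $A_t$ were negative definite on a plane, then $D_t$ would be injective on that plane and $A$ would be negative definite on its image.

The negative eigenvalue $\alpha_t$ is thus simple, and it has a continuous unit eigenvector $\varphi_t$ with $\varphi_1=\varphi$. The remaining eigenvalues $\tau^t=\tau(A_t,\varphi_t)$ are nonnegative, and (2) reads
$$
e_n(\tau^t)+\alpha_te_{n-1}(\tau^t)<0 .
$$
This forces $e_{n-1}(\tau^t)>0$ and $\alpha_t+f_n(\tau^t)<0$. So every $(A_t,\varphi_t)$ is $n$-negative. At $t=0$, row $i$ of $A_t$ vanishes, and hence so does the $i$th entry of $\varphi_0$.

### 3.3 The first zero closes the induction

Follow the first path from $\theta=1$ to $0$, and then the second from $t=1$ to $0$. This gives a continuous family of $n$-negative pairs $(DAD,u')$, where $D$ is nonnegative and diagonal. The vector starts at $u\ge0$ and ends with a zero entry.

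Stop at the first pair for which some entry $u'_j$ is zero, possibly the initial pair. By continuity, $u'\ge0$ there.

Delete coordinate $j$ from both $DAD$ and $u'$. The first term in (1) is unchanged. The new orthogonal complement is a subspace of the old one, so the form remains positive semidefinite on it. By interlacing and Lemma 4(a), the second term in (1) does not increase.

The smaller pair is therefore $n$-negative. Induction gives $x\ge0$ with at most $n$ nonzero entries and $x^\top DADx<0$. The vector $Dx$ proves Theorem 6. ∎

### 3.4 From sparse vectors to unbiased rules

Return to $u=(\sqrt{\nu_i})_i$. Let $\mathcal M$ be the set of matrices $\mathbb E(y-u)(y-u)^\top$, where $y$ is a finitely supported random element of $\mathcal Y_n$ with $\mathbb Ey=u$. This set is compact and convex, since it is a slice of the convex hull of the compact set
$$
\{(y,(y-u)(y-u)^\top):y\in\mathcal Y_n\}.
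$$

**Proposition 7 (Finite rules).** *The set $\mathcal M$ is nonempty, and for every $G\succeq0$,*
$$
\min_{\Sigma\in\mathcal M}\operatorname{tr}(\Sigma G)\le f_n(\tau(G,u)). \tag{3}
$$
*For any symmetric $Y$ and any nonempty bounded convex set $\mathcal G$ of positive semidefinite matrices, a single $\Sigma\in\mathcal M$ satisfies*
$$
\sup_{G\in\mathcal G}\operatorname{tr}\big((\Sigma-Y)G\big)\le\sup_{G\in\mathcal G}\big[f_n(\tau(G,u))-\operatorname{tr}(YG)\big]. \tag{4}
$$

*Proof.* Write $f=f_n(\tau(G,u))$, $q(y)=(y-u)^\top G(y-u)$ and $\Pi=I-uu^\top$. For $\ell\in\mathbb R^N$ and $r>f$, define
$$
A=\Pi G\Pi+\tfrac12\big(\Pi\ell u^\top+u\ell^\top\Pi\big)-r\,uu^\top .
$$
The forms $A$ and $G$ agree on $u^\perp$, and $u^\top Au=-r$. Thus $(A,u)$ is $n$-negative.

Take $x$ from Theorem 6. Since $u$ has positive entries, $y=x/\langle u,x\rangle$ belongs to $\mathcal Y_n$. Using $\Pi y=y-u$, we get
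$$
0>y^\top Ay=q(y)+\langle\ell,y-u\rangle-r .
$$
Letting $r\downarrow f$ gives
$$
\min_{y\in\mathcal Y_n}\big[q(y)+\langle\ell,y-u\rangle\big]\le f\qquad\text{for every }\ell. \tag{5}
$$

Consider the closed convex set
$$
\mathcal C=\operatorname{conv}\{(y,q(y)):y\in\mathcal Y_n\}+\big(\{0\}\times[0,\infty)\big).
$$
Suppose $(u,f)\notin\mathcal C$. Strict separation gives $\ell$ and $\gamma\ge0$ with
$$
\min_{y\in\mathcal Y_n}\big[\langle\ell,y-u\rangle+\gamma(q(y)-f)\big]>0 .
$$
By compactness this remains true after slightly increasing $\gamma$, so we may assume $\gamma>0$. Dividing by $\gamma$ contradicts (5). Hence $(u,f)\in\mathcal C$, which proves nonemptiness and (3).

Finally, a bilinear function on a product of convex sets, one of them compact, satisfies the minimax equality (Sion, 1958). Applying this to $\operatorname{tr}((\Sigma-Y)G)$ and using (3) gives (4). ∎

For points $x_i$ in a Hilbert space, take $G_{ij}=\sqrt{\nu_i\nu_j}\langle x_i,x_j\rangle$. The nonzero entries of $\tau(G,u)$ are then the nonzero eigenvalues of the covariance $C$ of these points. By (3) and Lemma 4(b), some convex combination of at most
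$$
\big\lceil\operatorname{tr}C(C+\lambda I)^{-1}\big\rceil+1
$$
points lies within squared distance $\lambda$ of their mean. Carathéodory's theorem is the case $n=\operatorname{rank}C+1$, where $f_n=0$. The Maurey–Jones–Barron bound is the weaker estimate $f_n\le\operatorname{tr}C/n$.

## 4 Transfer and the matching examples

### 4.1 From finite spaces to arbitrary measures

Fix a $\sigma$-instance and $\delta>0$. Let $\psi_j$ be orthonormal eigenfunctions of $JJ^*$ for its positive eigenvalues $s_j\le\sigma_j$.

Approximate sufficiently many leading eigenfunctions by simple functions. These generate a finite partition, whose cells we may take to have positive masses $\nu_1,\ldots,\nu_N$. If the approximation is good enough, the conditional expectation $P$ onto the partition satisfies
$$
\|(I-P)J\|_{\rm op}^2\le\delta .
$$
When $\sigma$ is summable, we can also arrange $\|(I-P)J\|_{\rm HS}^2\le\delta$. Identify the range of $P$ with $\mathbb R^N$ as in Section 2.3.

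Take unbiased random convex weights $w$ on the cells, with matrix $\Sigma\in\mathcal M$. Independently of $w$ and of each other, draw $X_i$ from $\mu$ conditioned on cell $i$. Then $Qh=\sum_iw_ih(X_i)$ is an unbiased convex $n$-point rule. Since $\mathbb Ew_i^2\le\mathbb Ew_i=\nu_i$,
$$
\begin{aligned}
\mathbb E(Qh-\mu h)^2
&=\langle Ph,\Sigma Ph\rangle+\sum_i\mathbb Ew_i^2\,\operatorname{Var}h(X_i)\\
&\le\langle Ph,\Sigma Ph\rangle+\|(I-P)h\|_{L^2}^2 .
\end{aligned}\tag{6}
$$

**Upper bound in Theorem 1.** Let $G$ be $PJJ^*P$ restricted to the range of $P$. Compression cannot increase eigenvalues, so $\tau(G,u)\le\sigma$ coordinatewise. Choose $\Sigma$ from (3), and sum (6) over an orthonormal basis of $\mathcal H$. This gives
$$
\mathbb E\operatorname{err}^{\rm det}(Q)\le f_n(\tau(G,u))+\delta\le f_n(\sigma)+\delta .
$$
The last step applies Lemma 4(a) to truncations of $\sigma$.

For $n=\lceil d_\sigma(\lambda)\rceil+1$, Lemma 4(b) gives $f_n(\tau(G,u))\le(1-1/n)\lambda$. With $\delta=\lambda/n$, some realization of $Q$ has error at most $\lambda$.

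**Upper bound in Theorem 2.** Let $n=\lceil p_\sigma(\lambda)\rceil+1$ and $\delta=\lambda/n$. Put
$$
\mathcal G=\operatorname{conv}\{(Ph)(Ph)^\top:\|h\|_{\mathcal H}\le1\}.
$$
Each $G\in\mathcal G$ is a compression of an operator $T$ on $L^2(\mu)$ that is a finite convex combination of terms $h\otimes h$ with $\|h\|_{\mathcal H}\le1$.

Every such $h$ lies in the closed span of the $\psi_j$ and satisfies $\sum_j\langle h,\psi_j\rangle^2/s_j\le1$. Hence $\langle\psi_j,T\psi_j\rangle=\rho_j\sigma_j$ for some $\rho_j\ge0$ with $\sum_j\rho_j\le1$. Jensen's inequality for the concave function $x/(x+\lambda)$ now gives
$$
d_{\tau(G,u)}(\lambda)\le\sum_j\big\langle\psi_j,T(T+\lambda I)^{-1}\psi_j\big\rangle
\le\sum_j\frac{\rho_j\sigma_j}{\rho_j\sigma_j+\lambda}\le p_\sigma(\lambda)\le n-1 .
$$
By Lemma 4(b) and (4) with $Y=0$, one $\Sigma\in\mathcal M$ satisfies $\langle Ph,\Sigma Ph\rangle\le(1-1/n)\lambda$ on the whole unit ball. Then (6) gives $\operatorname{err}^{\rm ran}(Q)\le\lambda$.

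### 4.2 One family for both lower bounds

The masses in the next lemma are chosen so that every node contributes the same amount to the bound.

**Lemma 8 (Equalized atoms).** *Given $g_1,\ldots,g_m>0$ and $\lambda>0$, put*
$$
Z=\sum_j\frac{g_j}{(g_j+\lambda)^2},\qquad \nu_j=\frac{g_j}{Z(g_j+\lambda)^2}.
$$
*Every $w\in\mathbb R^m$ with $\sum_jw_j=1$ satisfies*
$$
\sum_j\frac{g_j}{\nu_j}(w_j-\nu_j)^2\ge\lambda+\frac{d_g(\lambda)-|\operatorname{supp}w|}{Z}. \tag{7}
$$

*Proof.* Let $z_j=w_j-\nu_j$. Since $\sum_jz_j=0$, the left side equals
$$
\sum_j\Big(\frac{g_j}{\nu_j}z_j^2-2\lambda z_j\Big).
$$
If $w_j=0$, the $j$th term is $\nu_j(g_j+2\lambda)$. Otherwise, minimizing over $z_j$ shows that it is at least
$$
-\frac{\lambda^2\nu_j}{g_j}=\nu_j(g_j+2\lambda)-\frac1Z .
$$
Sum these bounds and use $\sum_j\nu_j(g_j+2\lambda)=\lambda+d_g(\lambda)/Z$. ∎

When $\sigma_m>0$, equip $[m]$ with the measure $\nu$ and the norm
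$$
\|h\|_{\mathcal H}^2=\sum_j\frac{\nu_jh(j)^2}{\sigma_j}.
$$
The kernel operator has eigenvalues $\sigma_1,\ldots,\sigma_m$, so this is a $\sigma$-instance for every choice of $g$.

**Lower bound in Theorem 1.** Let $n<d_\sigma(\lambda)$. Take $g_j=\sigma_j$ for $j\le m$, with $m$ large enough that $d_g(\lambda)>n$. The left side of (7) is exactly $\operatorname{err}^{\rm det}$. It exceeds $\lambda$ for every $n$-point rule whose weights sum to one.

**Lower bound in Theorem 2.** Let $n<p_\sigma(\lambda)$. The maximizer $\rho$ in Lemma 5 is supported on an initial segment $[m]$. Take $g_j=\rho_j\sigma_j$, so that $d_g(\lambda)=p_\sigma(\lambda)$.

Let $h(j)=\pm\sqrt{g_j/\nu_j}$ with independent uniform signs. Then $\|h\|_{\mathcal H}=1$. For fixed weights, the mean squared error over the signs is the left side of (7). It is at least $\lambda+(p_\sigma(\lambda)-n)/Z$. After averaging over the rule, some choice of signs has mean squared error greater than $\lambda$.

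This completes the proofs of Theorems 1 and 2.

## 5 Control variates and the finite-population law

Balanced sampling asks a random rule to integrate a prescribed space of auxiliary functions exactly (Deville and Tillé, 2004). When the weights may be chosen along with the sample, Proposition 7 gives the exact worst-case variance.

**Theorem 9 (Exact variance law).** *Let $0\le k<n<N$. Let $\nu$ have $N$ atoms, and let $V\subseteq L^2(\nu)$ be a $(k+1)$-dimensional subspace containing the constants. Some unbiased random convex $n$-point rule satisfies*
$$
\mathbb E(Qh-\nu h)^2\le\frac{N-n}{(n-k)(N-k-1)}\,\operatorname{dist}_{L^2(\nu)}(h,V)^2\qquad\text{for all }h. \tag{8}
$$
*No smaller constant is valid for all $(\nu,V)$, even for biased rules with arbitrary real weights.*

*Proof.* Let $c$ be the constant in (8), and let $R$ be the orthogonal projection onto $V^\perp$. This space has codimension $k$ in $u^\perp$. Interlacing and Lemma 4(c) therefore give
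$$
f_n(\tau(G,u))\le c\operatorname{tr}(RG)\qquad\text{for all }G\succeq0 .
$$
Apply (4) with $Y=cR$ and $\mathcal G=\{G\succeq0:\operatorname{tr}G=1\}$. It yields $\Sigma\preceq cR$, which is (8).

For sharpness, give $k$ atoms total mass $\eta>0$, or take $\eta=0$ if $k=0$. Give the other $M=N-k$ atoms equal masses. Let $V$ be spanned by the constants and the indicators of the $k$ special atoms.

Any bound of the form (8) forces the rule to be exact on $V$ almost surely. It must therefore keep the special atoms with their original weights. The remaining weight $1-\eta$ lies on at most $n-k$ nodes. Cauchy–Schwarz gives
$$
\|y-u\|^2=\sum_i\frac{(w_i-\nu_i)^2}{\nu_i}\ge(1-\eta)\Big(\frac M{n-k}-1\Big)=(1-\eta)\frac{N-n}{n-k}.
$$
The left side is the sum of the squared errors over an orthonormal basis of $V^\perp$, which has $N-k-1$ elements. Some basis element thus has mean squared error at least $(1-\eta)c$. Let $\eta\downarrow0$. ∎

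For $k=0$, the constant is that of simple random sampling without replacement. Theorem 9 attains it for every nonuniform population as well.

## 6 Conclusion

Up to one point, the worst-case size of a convex kernel quadrature rule is the effective dimension, and that of an unbiased random rule is the Pinsker dimension. Permitting negative weights that sum to one saves at most one point in either worst case. The reason is that the volume-sampling inequality survives the deletion of a coordinate at the moment its weight reaches zero. We have not determined which of the two adjacent node counts holds for a general spectrum, and an efficient sampler for the optimal random rules remains to be found.

## References

- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
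- E. Bandoni, C. Robert, and J. Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. Belhadji, R. Bardenet, and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.
- G. Blekherman, S. S. Dey, K. Shu, and S. Sun. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. *SIAM J. Optim.*, 2022.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
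- S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
- S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 2019.
- S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

## A Proofs of the scalar lemmas

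### A.1 Proof of Lemma 4

Symmetry and invariance under appending zeros are immediate. Sort $\tau$ in decreasing order. The largest index in any $n$-set is at least $n$, so
$$
e_n(\tau)\le e_{n-1}(\tau)\sum_{j\ge n}\tau_j .
$$
This proves continuity at the points where $e_{n-1}=0$. Continuity elsewhere is clear.

**(a)** By continuity, we may assume that $\tau$ has at least $n$ entries, all positive. Let $a_r$ be $e_r$ of the entries other than $\tau_j$, with $a_{-1}=0$. Then
$$
f_n=\frac{a_n+\tau_ja_{n-1}}{a_{n-1}+\tau_ja_{n-2}},\qquad
\frac{\partial f_n}{\partial\tau_j}=\frac{a_{n-1}^2-a_na_{n-2}}{(a_{n-1}+\tau_ja_{n-2})^2}.
$$
Newton's inequalities give $a_{n-1}^2\ge a_na_{n-2}$, so the derivative lies in $[0,1]$.

**(b)** This refines the relation between the mean and mode of a Bernoulli sum (Darroch, 1964). We use the extremal argument of Hoeffding (1956).

Put $k=n-1$. If $\tau$ has at most $k$ positive entries, then $f_n=0$. Otherwise $k\ge1$, and by decreasing $\lambda$ we may assume that $d_\tau(\lambda)=k$.

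Let $X$ be a sum of independent Bernoulli variables with means $q_j=\tau_j/(\tau_j+\lambda)$. Then
$$
\Pr(X=r)=\lambda^{-r}e_r(\tau)\prod_j(1-q_j).
$$
It therefore suffices to show that
$$
F(q)=(k+1)\Pr(X=k+1)-k\Pr(X=k)\le0
$$
whenever $0\le q_j\le1$ and $\sum_jq_j=k$.

Among the maximizers of $F$ on this polytope, choose one with the fewest coordinates in $(0,1)$. When only $q_i$ and $q_j$ vary, with their sum fixed, $F$ is affine in $q_iq_j$. Suppose that $q_i\ne q_j$ both lie in $(0,1)$. Their product can move in both directions, so its coefficient must vanish. One coordinate can then be moved to $0$ or $1$ without changing $F$, a contradiction.

Thus $X$ is an integer constant plus a $\operatorname{Bin}(M,q)$ variable whose mean $r=Mq$ is an integer at most $k$. If $M=0$, then $F=-k$. Otherwise
$$
\frac{\Pr(X=k+1)}{\Pr(X=k)}=\frac{(M-r)q}{(r+1)(1-q)}=\frac r{r+1}\le\frac k{k+1}.
$$

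**(c)** Assume again that all entries are positive. Send $\tau_1,\ldots,\tau_k$ to infinity. By (a),
$$
f_n(\tau)\le f_{n-k}(\tau_{k+1},\ldots,\tau_{N-1}).
$$
For $L$ positive variables, Newton's inequalities say that $e_r/\binom Lr$ is log-concave in $r$. Hence
$$
\frac{e_r}{e_{r-1}}\le\frac{L-r+1}{rL}\,e_1 .
$$
Take $L=N-k-1$ and $r=n-k$. ∎

### A.2 Proof of Lemma 5

For $g\ge0$,
$$
\frac g{g+\lambda}=\min_b\Big[b^2+\frac{(1-b)^2g}{\lambda}\Big].
$$
Also $(1-b_j)^2\sigma_j\le\kappa$ for every $j$. Every feasible allocation therefore has value at most
$$
\sum_jb_j^2+\frac\kappa\lambda=\sum_jb_j .
$$
The stated $\rho$ sums to one and satisfies $\rho_j\sigma_j=\lambda b_j/(1-b_j)$, so it attains this value.

Finally,
$$
\frac1\lambda=\sum_{j:\sigma_j>\kappa}\Big(\frac1{\sqrt{\kappa\sigma_j}}-\frac1{\sigma_j}\Big).
$$
This is continuous in $\kappa$, tends to infinity as $\kappa\downarrow0$, and tends to zero as $\kappa\uparrow\sigma_1$. ∎

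## B Exact constants and unrestricted algorithms

### B.1 Evaluating the two dimensions

In cases (1) and (2) of Corollary 3, define $\lambda_n$ by $d_\sigma(\lambda_n)=n$. In case (3), choose $\kappa$ in Lemma 5 so that $\sum_jb_j=n$, and let $\lambda_n$ be the resulting $\lambda$. Theorems 1 and 2 bound the corresponding error $E_n$ by $\lambda_{n-1}$.

In case (1), comparison with an integral gives
$$
d_\sigma(\lambda)=\int_0^\infty\frac{dt}{1+\lambda t^\alpha}+O(1)=\frac{\pi}{\alpha\sin(\pi/\alpha)}\,\lambda^{-1/\alpha}+O(1).
$$
This yields the stated asymptotics for $\lambda_n$.

In case (2), put $L=\log(1/\lambda)$ and let $W$ be a standard logistic variable. It has mean zero and finite moments of all orders, so
$$
d_\sigma(\lambda)=\mathbb E\Big[\Big(\frac{(L+W)_+}{c}\Big)^{1/\beta}\Big]+O(1)
=\Big(\frac Lc\Big)^{1/\beta}\big(1+O(L^{-2})+O(L^{-1/\beta})\big).
$$
Since $1/\beta>1$, the equation $d_\sigma(\lambda)=n$ gives $L=cn^\beta+o(1)$. Thus $\lambda_n\sim\sigma_n$.

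In case (3), write $\kappa=K^{-\alpha}$, so that $b_j=(1-(j/K)^{\alpha/2})_+$. Riemann sums give
$$
n=\sum_jb_j\sim\frac{\alpha K}{\alpha+2},\qquad
\sum_jb_j(1-b_j)\sim\frac{n}{\alpha+1}.
$$
Lemma 5 then yields
$$
\lambda_n\sim(\alpha+1)\Big(\frac{\alpha}{\alpha+2}\Big)^\alpha n^{-\alpha-1},\qquad \max_j\rho_j=O(1/n). \tag{9}
$$
Removing $\sigma_1$ changes each of the two sums by at most one. So (9) also holds for the shifted spectrum $(\sigma_2,\sigma_3,\ldots)$.

In all three cases $\lambda_{n\pm1}\sim\lambda_n$. It remains to prove the lower bound $(1-o(1))\lambda_n$ for unrestricted algorithms. Convex rules are among these algorithms, so this proves both assertions of the corollary.

### B.2 Removing the constraint on total weight

Take $g=(g_1,\ldots,g_m)$, $\lambda$ and $\nu$ as in Lemma 8, with $d_g(\lambda)\ge n$. On $([m],\nu)$ use the feature map $\Phi:[m]\to\mathbb R^{m+1}$ given by
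$$
\Phi_0(x)=\sqrt{\sigma_1},\qquad
\Phi_j(x)=\sqrt{\sigma_{j+1}/\nu_j}\,\big(\mathbf 1_{x=j}-\nu_j\big)\quad(1\le j\le m).
$$
Its second-moment matrix is at most $\operatorname{diag}(\sigma_1,\ldots,\sigma_{m+1})$, so it defines a $\sigma$-instance. The function $h_\theta=\langle\theta,\Phi(\cdot)\rangle$ has RKHS norm at most $\|\theta\|$.

For real weights $w$ with at most $n$ nonzero entries and total $s=\sum_jw_j$, the error on $h_\theta$ is
$$
\sqrt{\sigma_1}\,(s-1)\theta_0+\sum_{j=1}^m\sqrt{\sigma_{j+1}/\nu_j}\,(w_j-s\nu_j)\theta_j. \tag{10}
$$
Apply Lemma 8 to $w/s$ when $s\ne0$; the case $s=0$ is immediate. For every $g_0>0$, we obtain
$$
g_0(s-1)^2+\sum_{j=1}^m\frac{g_j}{\nu_j}(w_j-s\nu_j)^2\ge g_0(s-1)^2+\lambda s^2\ge\frac{g_0\lambda}{g_0+\lambda}. \tag{11}
$$

### B.3 Deterministic algorithms

Take $\lambda=\lambda_{n+1}$ and $g_j=\sigma_{j+1}$ for $0\le j\le m$. The first term of $d_\sigma(\lambda)$ is less than one, so $d_g(\lambda)\ge n$ for large $m$.

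Let $S$ be the set of nodes that the algorithm queries on the zero function. By (10) and (11), the mean feature vector has squared distance at least $\sigma_1\lambda/(\sigma_1+\lambda)$ from the span of $\{\Phi(x):x\in S\}$.

Let $\theta$ be the unit vector along its component orthogonal to that span. Both $h_\theta$ and $-h_\theta$ vanish on $S$, so the algorithm returns the same answer for them. On one of them its squared error is at least
$$
\frac{\sigma_1\lambda}{\sigma_1+\lambda}\sim\lambda_n .
$$

### B.4 Randomized algorithms

Apply Lemma 5 to the shifted spectrum, with $\sum_jb_j=n$. This gives $\lambda\sim\lambda_n$ and positive $\rho_1,\ldots,\rho_m$. Put $\rho_0=1/n$ and $g_j=\rho_j\sigma_{j+1}$ for $0\le j\le m$.

Fix $0<\eta<1$ and draw independent $\theta_j\sim\mathcal N(0,(1-\eta)\rho_j)$. By (9), $\|\theta\|^2$ has mean $1-\eta+o(1)$ and variance $O(1/n)$. Hence $\Pr(\|\theta\|>1)\to0$.

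Fix any sequence of at most $n$ nodes, and regress $\nu h_\theta$ on the values of $h_\theta$ at those nodes. The residual is a centered Gaussian independent of these values. By (10) and (11), its variance is at least
$$
v=(1-\eta)\frac{g_0\lambda}{g_0+\lambda}\sim(1-\eta)\lambda_n .
$$

Condition on the random seed of the algorithm. The event that it queries a given sequence of nodes is determined by the values at those nodes, and so is its output on that event. Given the transcript, its error $\Delta$ is therefore Gaussian with variance at least $v$.

Shifting a centered Gaussian cannot increase its mass in an interval centered at zero. Thus, for $T>0$ and a standard normal variable $\xi$,
$$
\mathbb E\min(\Delta^2,vT)\ge v\,\mathbb E\min(\xi^2,T).
$$
The worst-case mean squared error over the unit ball is consequently at least
$$
\mathbb E\big[\Delta^2\mathbf 1_{\|\theta\|\le1}\big]\ge v\Big(\mathbb E\min(\xi^2,T)-T\Pr(\|\theta\|>1)\Big).
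$$
Divide by $\lambda_n$ and let $n\to\infty$, then $T\to\infty$, and then $\eta\downarrow0$. This proves the lower bound $(1-o(1))\lambda_n$ and completes the proof of Corollary 3. ∎
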